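\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\def\Ex{\mathbb E}
\def\er{\mathbb R}
\def\Pr{\mathbb P}
\def\ve{\varepsilon}
\def\cale{{\mathcal E}}

\theoremstyle{definition}
\newtheorem*{xrem}{Remark}

\begin{document}

\title{Weak and strong moments and the modulus of smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The $p$-th moment of a norm of a log-concave vector is known to be at most $C_1$ times its mean plus $C_2$ times the weak $p$-th moment. We determine, up to universal factors, how large $C_1$ must be when $C_2=1+\ve$. In dimension $n\geq 3$ and for $\ve\leq 1/2$ the answer is $n\log(1+1/(n\sqrt{\ve}))$ for the Euclidean norm and $n\log(1+1/(n\ve))$ for the worst norm. In any normed space $F$ of dimension at least two one may take $C_1=C/\tau$ and $C_2=1+\rho_F(\tau)$, where $0<\tau\leq 1$ and $\rho_F$ is the modulus of smoothness. This relation is optimal in $\ell_2(F)$.
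\end{abstract}

\section{Introduction}

For a random vector $X$ in a real normed space $(F,\|\ \|)$ and $p\geq 1$, the strong and the weak moment of $X$ are
\[
\|X\|_p=(\Ex\|X\|^p)^{1/p},\qquad
\sigma_p(X)=\sup_{\|\varphi\|_*\leq 1}(\Ex|\varphi(X)|^p)^{1/p}.
\]
We call $X$ log-concave if it takes values in a finite dimensional subspace of $F$ and its law is a log-concave measure, possibly degenerate. Lata{\l}a \cite{La} conjectured that all such vectors satisfy
\begin{equation}
\label{ws}
\|X\|_p\leq C_1\Ex\|X\|+C_2\sigma_p(X),\qquad p\geq 1,
\end{equation}
with absolute constants. Zhang \cite{Zh} has recently proved this with $C_1=1$ and $C_2=2+2e$.

For large $p$ the weak moment may be much bigger than the mean. It is then $C_2$ that decides whether \eqref{ws} identifies the strong moment or only its order. We ask how close to one $C_2$ may be, and at what cost in $C_1$. Let $\Gamma_F(\ve)$ be the smallest $C_1\geq 0$ such that \eqref{ws} holds with $C_2=1+\ve$ for all log-concave vectors in $F$.

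Although \eqref{ws} is true in every space, the function $\Gamma_F$ depends on the geometry of the norm. The relevant quantity is the modulus of smoothness
\[
\rho_F(\tau)=\sup\Big\{\frac{\|x+\tau y\|+\|x-\tau y\|}{2}-1\colon\ \|x\|=1,\ \|y\|\leq 1\Big\}.
\]

\begin{thm}
\label{main}
For any normed space $F$ of dimension at least two and $0<\tau\leq 1$,
\[
\Gamma_F(\rho_F(\tau))\leq \frac{C}{\tau}
\qquad\mbox{and}\qquad
\frac{1}{C\tau}\leq\Gamma_{\ell_2(F)}(\rho_F(\tau))\leq \frac{C}{\tau},
\]
where $C$ is a universal constant.
\end{thm}

Thus the admissible pairs $(C_1,C_2)$ in $\ell_2(F)$ determine the modulus of smoothness of $F$ up to equivalence. The lower bound cannot be stated for $F$ itself, because in finite dimension $\Gamma_F$ grows at most logarithmically. The next result describes the transition.

\begin{thm}
\label{dim}
For $n\geq 3$ and $0<\ve\leq 1/2$ we have, up to universal factors,
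\[
\Gamma_{\ell_2^n}(\ve)\sim n\log\Big(1+\frac{1}{n\sqrt{\ve}}\Big),\qquad
\sup_{\dim F=n}\Gamma_F(\ve)\sim n\log\Big(1+\frac{1}{n\ve}\Big).
\]
\end{thm}

In particular, Paouris' inequality for the Euclidean norm of a log-concave vector holds in the form
\begin{equation}
\label{eucl}
(\Ex|X|^p)^{1/p}\leq \sigma_p(X)+C\sigma_p(X)^{1/3}(\Ex|X|)^{2/3}+C\Ex|X|.
\end{equation}
The exponent $1/3$ cannot be lowered in a dimension-free bound of this form. For arbitrary norms the optimal exponent is $1/2$.

Section 2 recalls earlier work and the tools we take from it. In Section 3 we prove the upper bounds, first for tails and then for moments. The examples giving the lower bounds are constructed in Section 4.

\subsection*{Notation}
The letter $C$ stands for a positive universal constant that may change from line to line, and $a\sim b$ means $a/C\leq b\leq Ca$. The Euclidean norm is $|\cdot|$ and its unit ball in $\er^k$ is $B_2^k$. A random vector is unconditional if it has the form $\sum_i v_i\xi_i$, where the law of $(\xi_i)$ is invariant under changes of signs.

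We write $H(\nu|\mu)=\int\log(d\nu/d\mu)d\nu$ for the relative entropy. The mutual information $I(\psi;Y)$ is the entropy of the law of $(\psi,Y)$ relative to the product of its marginals.

\section{Known results}

For the Euclidean norm inequality \eqref{ws} is essentially due to Paouris \cite{Pa}, see also \cite{ALLOPT}. Lata{\l}a \cite{La} proved it for unconditional vectors in spaces of finite cotype, and Lata{\l}a and Strzelecka \cite{LS} for $\ell_r$ norms, with constants depending on the space. Work on the size of the constants has mostly concerned the value $C_1=1$, see \cite{LW,SST}. The general result is the following.

\begin{thm}[Zhang \cite{Zh}]
Every log-concave vector satisfies \eqref{ws} with $C_1=1$ and $C_2=2+2e$. Moreover,
\[
\Pr(\|X\|>t)\leq \sup_{\|\varphi\|_*\leq 1}\Pr(\varphi(X)>t/8)\qquad\mbox{for } t\geq 16\Ex\|X\|.
\]
\end{thm}

The value $C_2=1$ is admissible for centered Gaussian vectors, by the isoperimetric inequality. For Rademacher sums, precise bounds in terms of weak moments were obtained by Oleszkiewicz \cite{Ol}. For general log-concave vectors $C_2=1$ is impossible: Zhang observed that $\|X\|_p-\sigma_p(X)\to\infty$ as $p\to\infty$ for the density proportional to $e^{-|x|}$ on $\ell_2^3$.

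We will use the main step of Zhang's argument, \cite[Proposition 2.2]{Zh}. We state the version we need and include his proof, in which the resampling device is credited to Hu, Wang and Wu \cite{HWW}. Recall that if $\psi$ takes values $\psi_i$ with probabilities $p_i$, and $Y$ has law $\nu$ and conditional laws $\nu_i$, then
\begin{equation}
\label{chain}
\sum_i p_iH(\nu_i|\mu)=I(\psi;Y)+H(\nu|\mu).
\end{equation}

\begin{lem}[Zhang]
\label{zhang}
Let $\mu$ be a compactly supported log-concave probability measure and let $Y$ have law $\nu$ with $0<D=H(\nu|\mu)<\infty$. Let $\varphi$ be a random linear functional with finitely many values, and let $\theta,\kappa>0$. Then on an extension of the probability space there are a vector $X$ with law $\mu$ and a functional $\psi$ with the same law as $\varphi$ such that $I(\psi;Y)\leq\theta D$ and
\[
\Ex\varphi(Y)-\Ex\psi(Y)\leq \Big(1+\frac1\theta\Big)\Ex\varphi(X-\Ex X)+\kappa.
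\]
\end{lem}

\begin{proof}
For $\xi\in\{\mu,\nu\}$ let $R_\xi(h)$ be the supremum of $\Ex\chi(W)$ over all pairs such that $\chi$ is distributed as $\varphi$, $W$ has law $\xi$ and $I(\chi;W)\leq h$. Put $\delta=\theta D$ and $s=\delta/(2\delta+D)$.

Fix $j\geq 0$ and take pairs $(\chi,W_0)$ and $(\chi,W_1)$ admissible for $R_\mu(j\delta)$ and $R_\nu((j+2)\delta)$. Given $\chi$, couple $W_0$ and $W_1$ optimally for the quadratic cost, and set $W=(1-s)W_0+sW_1$. The functional $H(\cdot|\mu)$ is displacement convex \cite{Mc}, so \eqref{chain} gives
\[
I(\chi;W)\leq (1-s)j\delta+s((j+2)\delta+D)=(j+1)\delta.
\]
Draw $\chi'$ from the law of $\chi$ given $W$, conditionally independently of $(W_0,W_1)$. Then $\Ex\chi'(W)=\Ex\chi(W)$, and $I(\chi';W_i)\leq (j+1)\delta$ for $i=0,1$ by the data processing inequality. Since $(1-s)/s=1+1/\theta$, we obtain
\[
R_\nu((j+2)\delta)-R_\nu((j+1)\delta)\leq\Big(1+\frac1\theta\Big)\big(R_\mu((j+1)\delta)-R_\mu(j\delta)\big).
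\]
The constraint on the information is void for large $h$, so summation over $j$ yields
\[
\Ex\varphi(Y)-R_\nu(\delta)\leq \Big(1+\frac1\theta\Big)(R_\mu(\infty)-R_\mu(0)).
\]
Here $R_\mu(0)=\Ex\varphi(\int x\,d\mu)$. It remains to attach $\psi$ to $Y$ and $X$ to $\varphi$ by couplings that are almost optimal for $R_\nu(\delta)$ and $R_\mu(\infty)$.
\end{proof}

We also need two consequences of Borell's lemma (\cite{Bo}, see \cite[Section 2.4]{BGVV}). For any seminorm and any log-concave $X$ with $m=\Ex\|X\|>0$,
\begin{align}
\label{tail}
\Pr(\|X\|\geq u)&\leq\min\{1/3,e^{-u/(9m)}\}\qquad\mbox{for }u\geq 3m,
\\
\label{reg}
\|X\|_p&\leq C\frac pq\|X\|_q\qquad\mbox{for }p\geq q\geq 1.
\end{align}

Finally let $\dim F\geq 2$ and $\rho=\rho_F$. The following facts may be found in \cite{Fi} and \cite[Section 1.e]{LT}. The function $\rho$ is convex, $\rho(\tau)/\tau$ is nondecreasing, $\tau^2/3\leq\rho(\tau)\leq\tau$ for $0<\tau\leq 1$, and
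\begin{equation}
\label{figiel}
\rho(s)\leq C\rho(\tau)\Big(1+\frac{s^2}{\tau^2}\Big)\qquad\mbox{for all } s,\tau>0.
\end{equation}
Monotonicity of $\rho(\tau)/\tau$ gives
\begin{equation}
\label{smooth}
\|y+z\|+\|y-z\|\leq 2\|y\|+2u\rho\Big(\frac{\|z\|}{u}\Big)\qquad\mbox{whenever }\|y\|\geq u>0.
\end{equation}
Moreover, for $x\neq0$ and $0<\tau\leq 1$,
\begin{align*}
\frac{\|x+y\|^2+\|x-y\|^2}{2}&\leq\|x\|^2\Big(1+\rho\Big(\frac{\|y\|}{\|x\|}\Big)\Big)^2+\|y\|^2
\\
&\leq\|x\|^2+C\rho(\tau)\Big(\|x\|^2+\frac{\|y\|^2}{\tau^2}\Big).
\end{align*}
The resulting bound also holds for $x=0$, and summing it over coordinates gives the known estimate
\begin{equation}
\label{l2F}
\rho_{\ell_2(F)}(\tau)\leq C\rho_F(\tau),\qquad 0<\tau\leq 1.
\end{equation}

\section{Upper bounds}

In this section $\dim F\geq2$ and $\rho=\rho_F$. For $0<\tau\leq 1$ put
\[
\omega_n(\tau)=n\log\Big(1+\frac{1}{n\tau}\Big).
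\]
Then $\log(1+1/\tau)\leq\omega_n(\tau)\leq 1/\tau$ and $\omega_n(\tau/L)\leq L\omega_n(\tau)$ for $L\geq 1$. Also $\omega_n(\tau)\geq (\log 2)\min\{n,1/\tau\}$.

\begin{thm}
\label{upper}
Let $X$ be a log-concave vector with values in an $n$-dimensional subspace of $F$ and let $0<\tau\leq 1$. Then for $t>0$,
\begin{equation}
\label{uppertail}
\Pr\big(\|X\|\geq (1+\rho(\tau))t+C\omega_n(\tau)\Ex\|X\|\big)\leq\sup_{\|\varphi\|_*\leq 1}\Pr(\varphi(X)\geq t),
\end{equation}
and for $p\geq 1$,
\begin{equation}
\label{uppermom}
\|X\|_p\leq C\omega_n(\tau)\Ex\|X\|+(1+\rho(\tau))\sigma_p(X).
\end{equation}
\end{thm}

The dimension-free bound with $\tau$ in place of $\rho(\tau)$ needs only one application of Lemma \ref{zhang}, and is close to \cite[Proposition 2.3]{Zh}. To gain from smoothness we iterate the lemma. Once we know a functional that almost norms the vector, the exact norming functional has to be close to it, and this makes the next application cheaper.

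In the next two lemmas $X$ is as in Theorem \ref{upper} and bounded, $m=\Ex\|X\|>0$, $u\geq 3m$ and $\Pr(\|X\|\geq u)=e^{-D}>0$. By \eqref{tail},
\begin{equation}
\label{Dbig}
D\geq\log 3\qquad\mbox{and}\qquad u/D\leq 9m.
\end{equation}
We look for a functional $\varphi$ with $\|\varphi\|_*\leq 1$ and numbers $g,\delta\geq 0$ such that
\begin{equation}
\label{goal}
\Pr(\varphi(X)\geq u-g)\geq e^{-D-\delta}.
\end{equation}

\begin{lem}
\label{iter}
For $0<\tau\leq 1$ one can satisfy \eqref{goal} with
\[
g+u\delta/D\leq C(u\rho(\tau)+m/\tau).
\]
\end{lem}

\begin{proof}
Let $\mu$ be the law of $X$ and let $Y$ be distributed as $X$ conditioned on $\|X\|\geq u$. The law of $Y$ has entropy $D$ relative to $\mu$. For $h\geq 0$ define
\[
G(h)=\inf\big\{\Ex(\|Y\|-\psi(Y))\colon\ I(\psi;Y)\leq hD\big\},
\]
where $\psi$ runs over random functionals with finitely many values, all of norm at most one. The function $G$ is finite and nonincreasing. We claim that for $0<\theta\leq 1$,
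\begin{equation}
\label{rec}
G(h+\theta(1+h))\leq\frac18G(h)+\frac u4\Ex\rho\Big(\frac{16\|X-\Ex X\|}{\theta u}\Big).
\end{equation}

Fix $\kappa>0$ and $\psi$ admissible for $G(h)$. As $Y$ is bounded, there is a finitely valued function $\chi$ of $Y$ with $\|\chi\|_*\leq 1$ and $\|Y\|-\chi(Y)\leq\kappa$. We apply Lemma \ref{zhang} to the pair $(Y,\chi)$ conditionally on each value of $\psi$. This produces a functional $\psi'$, and a vector $X'$ with law $\mu$ which is independent of $\psi$. By the chain rule and \eqref{chain},
\[
I(\psi';Y)\leq I(\psi;Y)+\theta(I(\psi;Y)+D)\leq (h+\theta(1+h))D.
\]
Put $z=8(1+1/\theta)(X'-\Ex X')$. Independence gives $\Ex\psi(z)=0$, hence
\[
\Ex(\|Y\|-\psi'(Y))\leq\frac18\Ex\chi(z)+2\kappa=\frac18\Ex(\chi-\psi)(z)+2\kappa.
\]
On the other hand $\chi(Y+z)+\psi(Y-z)\leq\|Y+z\|+\|Y-z\|$, so \eqref{smooth} yields
\[
(\chi-\psi)(z)\leq 2u\rho(\|z\|/u)+\kappa+(\|Y\|-\psi(Y)).
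\]
Taking expectations, the infimum over $\psi$ and $\kappa\to0$ we get \eqref{rec}.

Since $m/u\leq 1/3\leq\rho(1)$, there is $s\in(0,1]$ with $s\rho(s)=m/u$. Let $\ve=\rho(s)$ and $\theta_j=2^{-j}\ve$. By \eqref{figiel} and \eqref{reg}, the last term of \eqref{rec} with $\theta=\theta_j$ is at most
\[
Cu\rho(s)\Big(1+\frac{m^2}{\theta_j^2u^2s^2}\Big)\leq C4^ju\ve.
\]
Start from $h=0$ and apply \eqref{rec} with $\theta_N,\theta_{N-1},\ldots,\theta_1$, in this order. Each step multiplies $1+h$ by $1+\theta_j$, so the final value of $h$ is at most $e^\ve-1\leq2\ve$. Therefore
\[
G(2\ve)\leq 8^{-N}G(0)+Cu\ve\sum_{j=1}^N8^{1-j}4^j,
\]
and letting $N\to\infty$ we see that $G(2\ve)\leq Cu\ve$.

By Markov's inequality there is $\psi$ with $I(\psi;Y)\leq 2\ve D$ and $\Pr(\psi(Y)\geq u-g)\geq1/2$, where $g=Cu\ve$. We now use the inequality
\[
P(A)\log(1/Q(A))\leq H(P|Q)+\log 2
\]
for the law $P$ of $(\psi,Y)$ and the product $Q$ of its marginals. It shows that some value $\varphi$ of $\psi$ satisfies $\Pr(\varphi(Y)\geq u-g)\geq e^{-\delta}$ with $\delta=4\ve D+\log 4$. This gives \eqref{goal}, and $g+u\delta/D\leq C(u\ve+m)$ by \eqref{Dbig}. Finally, $u\ve=u\rho(s)=m/s$ is at most $u\rho(\tau)$ if $s\leq\tau$, and at most $m/\tau$ otherwise.
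\end{proof}

When the dimension is small a volume argument does better.

\begin{lem}
\label{cover}
If $n\tau<1$ and $u\geq 3nm$, then one can satisfy \eqref{goal} with
\[
g+u\delta/D\leq C(u\rho(\tau)+m\omega_n(\tau)).
\]
\end{lem}

\begin{proof}
The vector $X$ is not constant. We may thus write $X=x_0+X'$, where $X'$ has a log-concave density $f$, maximal at $0$, on a subspace of dimension at most $n$. Since $\sqrt{f(0)f(x)}\leq f(x/2)$, we have
\[
\Pr(f(X')<e^{-j}f(0))\leq e^{-j/2}\int\sqrt{f(0)f}\leq 2^ne^{-j/2},\qquad j>0.
\]
Let $K=\{f\geq e^{-6n}f(0)\}$ and $\lambda=1+D/(3n)$. By log-concavity $\lambda K$ contains $\{f\geq e^{-6n\lambda}f(0)\}$. Hence
\[
\Pr(X'\notin K)\leq\frac1{10}\qquad\mbox{and}\qquad\Pr(X'\notin\lambda K)\leq\frac{1}{10}e^{-D}.
\]
By \eqref{Dbig} we have $D\geq n/3$, so $\lambda\leq 4D/n$.

The set $A=\{x\in K\colon\|x_0+x\|\leq 2m\}$ has probability at least $2/5$, so its volume is at least $2/(5f(0))$. The volume of $K$ is at most $e^{6n}/f(0)$. Put $\gamma=\min\{\lambda,\tau u/(8m)\}$ and take a maximal family of disjoint sets $x_i+\gamma A$ with $x_i\in\lambda K$. These sets lie in $2\lambda K$, so there are at most $3e^{6n}(2\lambda/\gamma)^n$ of them. The sets $x_i+\gamma(A-A)$ cover $\lambda K$ and have diameter at most $\tau u$. Consequently there is a set $S\subset\{x\colon\|x\|\geq u\}$ of diameter at most $\tau u$ such that $\Pr(X\in S)\geq e^{-D-\delta}$, where
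\[
\delta=Cn\log\Big(2+\frac{\beta}{n\tau}\Big),\qquad\beta=\frac{9mD}{u}\geq 1.
\]
The function $\beta\mapsto\beta^{-1}\log(2+\beta/(n\tau))$ decreases, so $u\delta/D=9m\delta/\beta\leq Cm\omega_n(\tau)$.

Let $\varphi$ be a norming functional of a point $y\in S$. For $x=y+z\in S$ we have $\|y-z\|\geq 2\|y\|-\varphi(x)$. Hence, by \eqref{smooth},
\[
\|x\|-\varphi(x)\leq\|y+z\|+\|y-z\|-2\|y\|\leq 2u\rho(\tau),
\]
and \eqref{goal} holds with $g=2u\rho(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We may assume that $m=\Ex\|X\|>0$. Conditioning on $\|X\|\leq j$ preserves log-concavity and does not increase $m$, and the conditional laws converge in total variation as $j\to\infty$. So it is enough to prove \eqref{uppertail} for bounded $X$.

Let $u\geq 5m\omega_n(\tau)$ and $\Pr(\|X\|\geq u)=e^{-D}>0$. Take $\varphi,g,\delta$ from Lemma \ref{iter} if $n\tau\geq1$, and from Lemma \ref{cover} otherwise. The function $v\mapsto\Pr(\varphi(X)\geq v)$ is log-concave. It is at least $1/2$ at $v=-2m$ and at least $e^{-D-\delta}$ at $v=u-g$. With $\alpha=\delta/(D+\delta-\log2)\leq3\delta/D$, it is therefore at least $e^{-D}$ at the point
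\[
(1-\alpha)(u-g)-2\alpha m\geq u-g-6u\delta/D.
\]
Thus for some universal $C_0\geq1$,
\[
\Pr(\|X\|\geq u)\leq\sup_{\|\varphi\|_*\leq1}\Pr\big(\varphi(X)\geq u-C_0u\rho(\tau)-C_0m\omega_n(\tau)\big).
\]
We use this with $\tau/(2C_0)$ in place of $\tau$ and $u=(1+\rho(\tau))t+10C_0^2m\omega_n(\tau)$. The threshold on the right is then at least $u(1-\rho(\tau)/2)-2C_0^2m\omega_n(\tau)\geq t$, which proves \eqref{uppertail}.

To get \eqref{uppermom} write $\sigma=\sigma_p(X)$ and
\[
W=\frac{(\|X\|-Cm\omega_n(\tau))_+}{1+\rho(\tau)},
\]
with $C$ as in \eqref{uppertail}. By \eqref{reg}, $\sigma_{2p}(X)\leq B\sigma$ for a universal $B\geq1$. Hence
\[
\Pr(W\geq t)\leq\min\{1,(\sigma/t)^p,(B\sigma/t)^{2p}\}.
\]
Splitting the integral at $\sigma$ and $B^2\sigma$ gives $\Ex W^p\leq(2+2p\log B)\sigma^p$, so
\[
\|W\|_p\leq\sigma+C\sigma\frac{\log(2p)}{p}.
\]
Now $\log(2p)\leq p\tau^2+\log(2/\tau^2)\leq 3p\rho(\tau)+3\omega_n(\tau)$, and $\sigma\leq Cpm$ by \eqref{reg}. It follows that
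\[
\|X\|_p\leq Cm\omega_n(\tau)+(1+C\rho(\tau))\sigma.
\]
Replacing $\tau$ by $\tau/C$ completes the proof.
\end{proof}

\begin{cor}
\label{power}
Suppose that $1\leq r\leq 2$ and $\rho_F(\tau)\leq L\tau^r$ for $0<\tau\leq1$. Then for any log-concave vector $X$ in $F$ and $p\geq1$,
\[
\|X\|_p\leq\sigma_p(X)+C(L\sigma_p(X))^{\frac{1}{r+1}}(\Ex\|X\|)^{\frac{r}{r+1}}+C\Ex\|X\|.
\]
\end{cor}

\begin{proof}
Use \eqref{uppermom} with $\omega_n(\tau)\leq1/\tau$ and $\tau^{r+1}=\min\{1,\Ex\|X\|/(L\sigma_p(X))\}$.
\end{proof}

Every space satisfies the assumption with $r=L=1$. A Hilbert space satisfies it with $r=2$ and $L=1/2$, which gives \eqref{eucl}.

\begin{xrem}
Let $X$ be log-concave, $1\leq q\leq p$ and $K\geq1$. Suppose that $\|\varphi(X)\|_p\leq K\|\varphi(X)\|_q$ for all functionals $\varphi$. Corollary \ref{power} gives $\|X\|_p\leq(K+C\sqrt K)\|X\|_q$ for every norm. So the best vector-valued and scalar constants in the Khinchine inequality for $X$ are asymptotically equal when they are large.
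\end{xrem}

\section{Lower bounds}

Our main examples live on truncated cones. A long excursion along the axis of the cone enlarges the transversal fluctuations, and a single functional sees only a part of them.

\begin{lem}
\label{cone}
Let $Z$ be uniformly distributed on a symmetric convex body $K\subset\er^k$. Let $x\in F$ be a unit vector, $a\geq1/k$, and let $T\colon\er^k\to F$ be linear with $\|TZ\|\leq a$. Put $V=\eta x+TZ$, where either $\eta=1$, or $\eta$ is uniform on $[-1,1]$ and independent of $Z$. Then there is a log-concave vector $X$ in $F$ for which \eqref{ws} with $C_2\leq2$ implies
\[
\frac{p}{2ek}\big(\|V\|_p-C_2\sigma_p(V)\big)\leq(5C_1+3)a.
\]
If $\eta$ is uniform and $K=[-1,1]^k$, then $X$ is unconditional.
\end{lem}

\begin{proof}
Let $j=0$ if $\eta=1$, and $j=1$ otherwise. Let $S\geq0$ be independent of $(\eta,Z)$, with density proportional to $s^j(1+s)^ke^{-2ks}$. Define
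\[
X=S\eta x+(1+S)TZ=SV+TZ.
\]
For $j=1$ the vector $(S,S\eta,(1+S)Z)$ has density proportional to $e^{-2ks}$ on the convex set $\{(s,v,y)\colon|v|\leq s,\ y\in(1+s)K\}$. For $j=0$ the same holds for $(S,(1+S)Z)$ on $\{s\geq0,\ y\in(1+s)K\}$. So $X$ is log-concave, and the last assertion is clear.

The ratio of the density of $S$ to $se^{-ks}$ decreases, and its ratio to $e^{-2ks}$ increases. Hence $\Ex S\leq2/k$ and $\|S\|_p\geq p/(2ek)$. It remains to note that
\[
\Ex\|X\|\leq5a,\quad\|X\|_p\geq\|S\|_p\|V\|_p-a,\quad\sigma_p(X)\leq\|S\|_p\sigma_p(V)+a.
\qedhere
\]
\end{proof}

\begin{thm}
\label{lower}
Let $\dim F\geq2$, $1\leq q\leq2$ and $0<\tau\leq1$. If \eqref{ws} holds with $C_2=1+\rho_F(\tau)$ for all unconditional log-concave vectors in $\ell_q(F)$, then $C_1\geq1/(C\tau)$.
\end{thm}

\begin{proof}
We work in $F^k$ with the norm $(k^{-1}\sum_i\|x_i\|^q)^{1/q}$, which embeds isometrically into $\ell_q(F)$. Let $Z$ be uniform on $[-1,1]^k$. For a unit vector $x\in F$, the vector $X=(Z_ix)_{i\leq k}$ has $\Ex\|X\|\geq1/2$ and $\sigma_1(X)\leq k^{-1/2}$. Thus $C_1\geq1$, and we may assume that $\tau\leq1/64$. Put $s=8\tau$ and $\rho=\rho_F(s)$, so that $C_2\leq1+\rho/8$.

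Choose $\|x\|=1$ and $\|y\|\leq1$ with $\|x+sy\|+\|x-sy\|-2\geq\rho$. Let $\varphi$ be a norming functional of $x$ and set
\[
z=4s(y-\varphi(y)x),\qquad h(t)=\|x+tz\|-1.
\]
Then $\|z\|\leq8s$ and $\varphi(z)=0$, so $h$ is convex and nonnegative with $h(0)=0$. With $\beta_\pm=1\pm s\varphi(y)\geq1/2$ we have
\[
\|x\pm sy\|=\beta_\pm+\beta_\pm h\Big(\pm\frac{1}{4\beta_\pm}\Big)\leq\beta_\pm+\frac12h\Big(\pm\frac12\Big).
\]
Jensen's inequality now gives $\Ex h(Z_1)\geq(h(1/2)+h(-1/2))/2\geq\rho$. For $|t|\leq1$ we also have, by \eqref{figiel},
\[
h(t)\leq|t|(h(1)+h(-1))\leq2|t|\rho_F(8s)\leq B\rho|t|
\]
with a universal $B\geq1$. Let $\bar x=(x,\ldots,x)$ and $Tt=(t_1z,\ldots,t_kz)$. Since $1\leq q\leq2$, we obtain
\begin{equation}
\label{two}
\Ex\|\bar x+TZ\|\geq1+\rho,\qquad\|\bar x+Tt\|\leq1+B\rho\frac{|t|}{\sqrt k}\quad\mbox{for }t\in[-1,1]^k.
\end{equation}

Let $V=\eta\bar x+TZ$ with $\eta$ uniform, and put $\kappa=1/(4B)$ and $p=\kappa^2k/(2B\rho)$, where $k$ is large. Restricting to the event $\eta\geq1-1/p$ we get
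\[
\|V\|_p\geq(2p)^{-1/p}(1+\rho-1/p).
\]

To bound the weak moment, take a functional $\Phi$ of norm at most one and write $\Phi(\bar x+Tt)=b+\langle c,t\rangle$. By \eqref{two},
\[
|b|+\sup\{\langle c,t\rangle\colon t\in[-1,1]^k,\ |t|\leq\kappa\sqrt k\}\leq1+\rho/4.
\]
By duality the supremum equals $\sum_i|c_i'|+\kappa\sqrt k|c''|$ for some decomposition $c=c'+c''$. Hoeffding's inequality for $\langle c'',Z\rangle$ shows that
\[
\Pr(|\Phi(V)|>1+\rho/4)\leq2e^{-\kappa^2k/2}=2e^{-pB\rho}.
\]
Moreover $|\Phi(V)|\leq|b|+|\langle c,Z\rangle|\leq1+B\rho$ by \eqref{two}. Hence $\sigma_p(V)\leq3^{1/p}(1+\rho/4)$.

It follows that
\[
\liminf_{k\to\infty}\big(\|V\|_p-C_2\sigma_p(V)\big)\geq1+\rho-(1+\rho/8)(1+\rho/4)\geq\rho/2.
\]
Lemma \ref{cone} with $a=8s=64\tau$ gives $\kappa^2/(8eB)\leq64(5C_1+3)\tau$. As $C_1\geq1$, the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
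The first bound follows from \eqref{uppermom}, and the lower bound is Theorem \ref{lower} with $q=2$. By \eqref{l2F} we have $\rho_{\ell_2(F)}(\tau/C)\leq\rho_F(\tau)$, so \eqref{uppermom} applied in $\ell_2(F)$ gives the remaining bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dim}]
The upper bounds follow from \eqref{uppermom} with $\tau=\sqrt\ve$ and $\tau=\ve$, respectively. For the lower bounds let $k=n-1\geq2$, $r\in\{1,2\}$, $F=\er\oplus_r\ell_2^k$ and $\tau=\ve^{1/r}$. We will show that $C_1=\Gamma_F(\ve)\geq\omega_n(\tau)/C$.

A vector uniform on a two-dimensional Euclidean disc has $\sigma_1(X)=\frac2\pi\Ex|X|$, so $C_1\geq1-3/\pi>0$. We may therefore assume that $\tau\leq1/A$, where $A=16e^8$. Put
\[
a=\max\{1/k,A\tau\}\leq1,\qquad l=\log\frac{a^r}{16\ve}\geq\log\frac{a}{16\tau}\geq8,\qquad p=\frac k\ve.
\]

Let $V=(1,aZ)$, where $Z=(Z_1,Z')$ is uniform on $B_2^k$. By rotation invariance it suffices to consider functionals $\varphi$ of norm at most one for which $\varphi(V)$ does not depend on $Z'$. For both values of $r$ they satisfy
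\[
|\varphi(V)|\leq(1+a^r|Z_1|^r)^{1/r}\leq\|V\|\exp(-a^r|Z'|^2/4).
\]
The norm $\|V\|$ is an increasing function of $|Z|$, while the conditional expectation of $\exp(-pa^r|Z'|^2/4)$ given $|Z|$ is a decreasing one. Hence
\[
\sigma_p(V)^p\leq\Ex\|V\|^p\ \Ex\exp(-pa^r|Z'|^2/4).
\]
The ball $B_2^k$ contains the double cone over $B_2^{k-1}$, so $\Pr(|Z'|\leq v)\leq kv^{k-1}$. Integration gives $\Ex e^{-s|Z'|^2}\leq(4k/s)^{(k-1)/2}$ for $s>0$, and therefore $\sigma_p(V)\leq e^{-\ve l/4}\|V\|_p$.

Since $\|V\|_p\geq1$, $l\geq8$ and $\ve l\leq1$, we get
\[
\|V\|_p-(1+\ve)\sigma_p(V)\geq1-e^{-\ve l/8}\geq\ve l/16.
\]
Lemma \ref{cone} yields $5C_1+3\geq l/(32ea)$. For either value of $a$ the right-hand side is at least $\omega_n(\tau)/C$, and $5C_1+3\leq CC_1$.
\end{proof}

\begin{cor}
{\rm (i)} A Banach space $F$ of dimension at least two is uniformly smooth if and only if $\Gamma_{\ell_2(F)}(\ve)=o(1/\ve)$ as $\ve\to0$.

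{\rm (ii)} For $1\leq r<\infty$ and $0<\ve\leq1/3$, the number $\Gamma_{\ell_r}(\ve)$ equals $\ve^{-1/\min\{r,2\}}$ up to factors depending only on $r$.

{\rm (iii)} For $F=\ell_r$ with $1\leq r\leq2$, the exponent $1/(r+1)$ in Corollary \ref{power} is optimal.
\end{cor}

\begin{proof}
By Theorem \ref{main}, $\ve\Gamma_{\ell_2(F)}(\ve)\sim\rho_F(\tau)/\tau$ for $\ve=\rho_F(\tau)$, which gives (i).

For $r\leq2$ we have $\rho_{\ell_r}(\tau)\sim\tau^r$ on $(0,1]$ and $\ell_r(\ell_r)=\ell_r$, so (ii) follows from Theorems \ref{upper} and \ref{lower}. For $r>2$ the upper bound follows from $\rho_{\ell_r}(\tau)\leq(r-1)\tau^2/2$. By Dvoretzky's theorem $\Gamma_{\ell_r}\geq\Gamma_{\ell_2^n}$ for all $n$, and Theorem \ref{dim} gives the lower bound.

Finally, suppose that the middle term in Corollary \ref{power} could be replaced by a multiple of $\sigma_p(X)^\alpha(\Ex\|X\|)^{1-\alpha}$ with $0\leq\alpha<1/(r+1)$. Young's inequality would give $\Gamma_{\ell_r}(\ve)=O(\ve^{-\alpha/(1-\alpha)})$, contrary to (ii).
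\end{proof}

For general norms independence does not help. The worst order $1/\ve$ already occurs for the product exponential distribution.

\begin{prop}
Let $\cale_i$ be independent with density $\frac12e^{-|x|}$ and let $0<\ve\leq1$. If \eqref{ws} holds with $C_2=1+\ve$ for all finite sums $\sum_iv_i\cale_i$ in $\ell_1$, then $C_1\geq1/(C\ve)$.
\end{prop}

\begin{proof}
The vectors $(\cale_1,\ldots,\cale_k)$ with $k\to\infty$ show that $C_1\geq1$. So we may assume that $\tau=5000\ve\leq1$. Consider
\[
X=\Big(\sum_{i=1}^{2k}\cale_i,\ \tau(\cale_1-\cale_2),\ \ldots,\ \tau(\cale_{2k-1}-\cale_{2k})\Big)\in\ell_1^{k+1},
\]
for which $\Ex\|X\|\leq2\sqrt k+2\tau k$. Put
\[
\zeta=(1+\tau)\cale_1+(1-\tau)\cale_2,\qquad\zeta_*=\cale_1+\cale_2+\tau|\cale_1-\cale_2|,
\]
and let $M$ and $M_*$ be their Laplace transforms. For each extreme point $\varphi$ of the dual ball, $\varphi(X)$ is a sum of $k$ independent copies of $\zeta$. The norm $\|X\|$ dominates a sum of $k$ independent copies of $\zeta_*$.

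Let $\lambda=(1-\tau/100)/(1+\tau)$. From $\Ex e^{t\cale_1}=(1-t^2)^{-1}$ we get
\[
M(\lambda)\geq8\tau^{-2},\qquad\Ex e^{\lambda(\cale_1+\cale_2)}\leq4\tau^{-2},\qquad M(\lambda+\tau/400)\leq4M(\lambda).
\]
The variable $\zeta_*$ is the maximum of two variables distributed as $\zeta$, whose minimum is at most $\cale_1+\cale_2$. Hence $M_*\leq2M$ and $M_*(\lambda)\geq\frac32M(\lambda)$. By convexity of $\log M_*$, the number $b=M_*'(\lambda)/M_*(\lambda)$ satisfies $0<b\leq400\tau^{-1}\log8$. In particular $b\ve\leq1/5$.

Take $p=\lambda bk$ and let $k\to\infty$. The inequality $|t|^p\leq(p/(e\lambda))^p(e^{\lambda t}+e^{-\lambda t})$ gives
\[
\sigma_p(X)\leq(1+o(1))\frac{bk}{e}M(\lambda)^{1/(\lambda b)}.
\]
The law of large numbers for the law of $\zeta_*$ tilted by $e^{\lambda\zeta_*}$, whose mean is $b$, gives
\[
\|X\|_p\geq(1-o(1))\frac{bk}{e}M_*(\lambda)^{1/(\lambda b)}.
\]
Since $M(\lambda)\geq1$ and $\lambda\leq1$, inequality \eqref{ws} yields in the limit
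\[
2C_1\tau\geq\frac be\Big(\Big(\frac32\Big)^{1/(\lambda b)}-1-\ve\Big)\geq\frac1e\Big(\log\frac32-b\ve\Big)\geq\frac{1}{5e}.
\qedhere
\]
\end{proof}

\end{document}
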